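\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ctl}{\sum_{i:T_i=0}}
\newcommand{\Zt}{\bar Z^{*,trt}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the large-sample theory\\ of corrected entropy balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Corrected entropy balancing, proposed by Wen and Yan (2024), estimates the average treatment effect on the treated when covariates carry additive measurement error. Their main result, obtained from estimating equation theory, is that the method is consistent and asymptotically normal under a logistic propensity score model, and remains consistent under a linear outcome model. We give a short direct proof. It assumes nondegenerate covariates, a known error distribution, explicit moment conditions, and a compact parameter space with the true parameter in its interior. One lemma shows that the corrected loss converges, with all its derivatives, to the error-free population loss. Taylor's formula and one central limit theorem do the rest, and also give asymptotic normality under the linear outcome model. The original definition minimizes over the whole Euclidean space. We show that for bounded errors this gives the same estimator in large samples. For unbounded errors the loss is unbounded below, so some restriction is unavoidable.
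\end{abstract}

\section{Introduction}

Estimating a treatment effect from observational data requires the treated and control groups to be made comparable. Covariate balancing methods do this with weights that match covariate moments \citep{H12,IR14}. Entropy balancing (EB) uses an exponential tilt of the control sample. \citet{ZP17} showed that EB is doubly robust, and derived its limiting distribution by M-estimation theory.

Covariates are often recorded with error, and weights computed from the recorded values then leave confounding behind \citep{MLS13}. For scores built from exponentials, a classical remedy is to divide by the moment generating function (MGF) of the error \citep{S89,N90}. Related corrections were studied by \citet{KG99} for the Cox model and by \citet{HW01} for logistic regression. \citet{WY24} quantified the bias of naive EB and proposed corrected entropy balancing (CEB), which subtracts the log MGF from the EB loss. Their main result is the consistency and asymptotic normality of CEB (their Theorem 5), completed by double robustness (their Theorem 6). Their route is to show that the CEB score, which involves a ratio of random sums, is asymptotically unbiased for the error-free score conditionally on the latent data. They then apply the theory of estimating equations.

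In this article, we prove these two theorems directly. The corrected loss need not be convex, but it is built from averages of exponentials, and differentiating such an average gives another one. A single convergence statement therefore controls the loss, its gradient, its Hessian and the effect estimator. We never compute the conditional expectation of a ratio, and we use no general theorem on estimating equations, no envelope functions and no stacked sandwich matrix. The two working models share one argument and enter only in its last step. The tools are calculus, the strong law, the central limit theorem, and the fact that pointwise convergence of convex functions is locally uniform. The statistical use of this fact is taken from \citet{AG82} and \citet{HP93}.

We make two comments on the statement. First, the supplement of \citet{WY24}, which holds their proofs, regularity conditions and variance formulas, was not available to us. Our comparison is with the route described in their text, and we state our own conditions and variances in full. Second, they define CEB by minimization over $\R^p$. We prove the result for that definition when the errors are bounded. Otherwise the minimum does not exist, and we prove it for minimization over a compact set.

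Section \ref{sec2} contains the setup and the lemma. Section \ref{sec3} recovers the bias of naive EB as a by-product. Section \ref{sec4} presents the main result, Theorem \ref{main}. All proofs are in the appended Supplementary Material, where Sections S.1 and S.2 form the complete proof of Theorem \ref{main}.

\section{Notation and Preliminary}\label{sec2}

Each of $n$ independent and identically distributed subjects has a binary treatment $T$, covariates $Z\in\R^p$, potential outcomes $Y(0),Y(1)$, and observed outcome $Y=Y(T)$. Throughout, these variables are integrable, and we assume strong ignorability, $\{Y(0),Y(1)\}\perp T\mid Z$, and positivity, $0<\Pr(T=1\mid Z)<1$. Write $E_t=E(\cdot\mid T=t)$, $\rho=\Pr(T=1)$ and $\mu=E_1Z$. The average treatment effect on the treated (ATT) is $\tau_0=E_1\{Y(1)-Y(0)\}$. There are $n_0$ controls, and $\bar V^{trt}$ denotes the treated sample mean of a variable $V$. We consider only samples in which both groups are nonempty, as is almost surely the case for large $n$.

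\subsection{Measurement error and corrected entropy balancing}

In place of $Z$ we observe $Z^*=Z+\epsilon$. The error has mean zero, is independent of $(T,Z,Y(0),Y(1))$, and has known MGF $M(\theta)=Ee^{\theta^\top\epsilon}$. Some components of $\epsilon$ may vanish, and $U$ denotes the corresponding accurately measured covariates. A parameter $\theta$ determines control weights, an ATT estimate, and the imbalance of the true covariates:
\[
w_i(\theta)=\frac{e^{\theta^\top Z_i^*}}{\sum_{j:T_j=0}e^{\theta^\top Z_j^*}},\quad
\tau_n(\theta)=\bar Y^{trt}-\ctl w_i(\theta)Y_i,\quad
\delta_n(\theta)=\bar Z^{trt}-\ctl w_i(\theta)Z_i .
\]
Up to an additive constant, the CEB loss is
\[
Q_n(\theta)=\log\Big\{\frac1{n_0}\ctl e^{\theta^\top Z_i^*}\Big\}-\theta^\top\Zt-\log M(\theta),
\]
with gradient
\begin{equation}\label{grad}
\nabla Q_n(\theta)=\ctl w_i(\theta)Z_i^*-\Zt-\nabla\log M(\theta).
\end{equation}
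Given a parameter space $\Theta$, the CEB estimators are a measurable minimizer $\hat\theta_c$ of $Q_n$ over $\Theta$ and $\hat\tau_c=\tau_n(\hat\theta_c)$. Naive EB omits the term $\log M$.

\subsection{Error-free population quantities and regularity conditions}

Let $E^\theta(h)=E_0(he^{\theta^\top Z})/E_0e^{\theta^\top Z}$ be expectation in the tilted control population. Define
\[
B(\theta)=E^\theta Z,\qquad A(\theta)=E^\theta Y,\qquad H(\theta)=\Var^\theta Z,
\]
\[
Q(\theta)=\log E_0e^{\theta^\top(Z-\mu)},\qquad \tau(\theta)=E_1Y-A(\theta).
\]
The true parameter $\theta_0$ solves the population balancing equation $B(\theta_0)=\mu$. We use three conditions.
\begin{itemize}
\item[(C1)] $Z$ is not concentrated on a hyperplane.
\item[(C2)] $\theta_0$ exists and lies in an open convex set $D$ on which $M(\theta)$ and $E_0\{(1+|Y|)e^{\theta^\top Z}\}$ are finite.
\item[(C3)] $E_1(\|Z^*\|^2+Y^2)$ and $E_0\{(1+\|Z^*\|^2+Y^2)e^{2\theta_0^\top Z^*}\}$ are finite.
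\end{itemize}
Condition (C1) identifies $\theta_0$. A constant covariate cancels from the weights and is left out of $Z$. Condition (C2) makes the population quantities finite, and (C3), used only for asymptotic normality, makes the variances finite. Given (C1), the other two hold with $D=\R^p$ if, for example, $Z$ and $\epsilon$ are each bounded or normal and $E|Y|^3<\infty$; see Section S.4 for the existence of $\theta_0$.

On $D$, the usual formulas for a log MGF give $\nabla Q=B-\mu$ and $\nabla^2Q=H$. By positivity, the law of $Z$ has the same null sets in both groups and under every tilt. Hence (C1) makes $H$ positive definite, and Jensen's inequality is strict in
\begin{equation}\label{jensen}
Q(\theta)-Q(\theta_0)=\log E^{\theta_0}e^{(\theta-\theta_0)^\top(Z-\mu)}>0,\qquad \theta\in\R^p\setminus\{\theta_0\}.
\end{equation}
In particular, the balancing equation has only one solution.

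\subsection{A convergence lemma}

We say that functions converge \emph{smoothly} on an open set if they and all their partial derivatives converge uniformly on its compact subsets.

\begin{lemma}\label{lem}
Let $h$ be a real function of $(Z,Y)$, and suppose that $M(\theta)$ and $E_0(|h|e^{\theta^\top Z})$ are finite on an open convex set. Then, almost surely and smoothly on that set,
\begin{equation}\label{basic}
\frac1{n_0M(\theta)}\ctl h_ie^{\theta^\top Z_i^*}\longrightarrow E_0(he^{\theta^\top Z}).
\end{equation}
In particular, under (C2), almost surely and smoothly on $D$,
\begin{equation}\label{key}
Q_n\to Q,\qquad \tau_n\to\tau,\qquad \delta_n\to\mu-B .
\end{equation}
\end{lemma}

None of the limits in \eqref{key} involves the error. Measurement error can therefore cause asymptotic bias only through the value of $\theta$ that a method selects.

\section{Impact of Measurement Error}\label{sec3}

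The naive estimator $\hat\theta^*$ balances the recorded covariates: $\ctl w_i(\hat\theta^*)Z_i^*=\Zt$. As in \citet{WY24}, the bias is expressed through its limit $\theta^*$.

\begin{theorem}\label{naive}
Assume (C1), (C2) and $\hat\theta^*\xrightarrow{p}\theta^*\in D$. Let $\bar H=\int_0^1H\{\theta_0+t(\theta^*-\theta_0)\}\,dt$. Then
\begin{equation}\label{bias}
\delta_n(\hat\theta^*)\xrightarrow{p}\nabla\log M(\theta^*)=\bar H(\theta_0-\theta^*).
\end{equation}
Moreover, $\tau_n(\hat\theta^*)\xrightarrow{p}\tau(\theta_0)-\nabla A(\bar\theta)^\top(\theta^*-\theta_0)$ for some $\bar\theta$ on the segment joining $\theta_0$ and $\theta^*$.
\end{theorem}

This recovers the EB bias analysis in Theorems 1 and 2 of \citet{WY24}. Standardizing \eqref{bias} gives their imbalance limits, and taking norms gives their lower bound on $\|\theta^*-\theta_0\|_q$. For normal errors with variance $\Sigma$, we have $\nabla\log M(\theta^*)=\Sigma\theta^*$, so $\theta^*-\theta_0=-(\bar H+\Sigma)^{-1}\Sigma\theta_0$. They form $\bar H$ from row-wise mean values. We use the integral because it is positive definite, which guarantees that the inverse exists.

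\section{Covariate Balancing with Measurement Error Correction}\label{sec4}

\subsection{Restoring covariate balance}

The next statement corresponds to the EB case of their Theorem 3 and to their Theorem 4.

\begin{theorem}\label{balance}
Assume (C2). If $\hat\theta\xrightarrow{p}\theta_0$, then $\delta_n(\hat\theta)\xrightarrow{p}0$. At every root of $\nabla Q_n$, the components of $\delta_n$ corresponding to $U$ are exactly zero.
\end{theorem}

Under (C1) and $E_1\|Z\|^2<\infty$, the treated sample variance matrix has a positive definite limit. The standardized mean differences and the Mahalanobis distance then tend to zero as well.

\subsection{Consistency, asymptotic normality and double robustness}

Let $r=e^{\theta_0^\top Z^*}/E_0e^{\theta_0^\top Z^*}$ and $\beta=H(\theta_0)^{-1}\nabla A(\theta_0)$. For a scalar or vector variable $V$, put
\[
\psi(V)=\frac T\rho\,(V-E_1V)-\frac{1-T}{1-\rho}\,r\,\{V-E_0(rV)\}.
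\]

\begin{theorem}\label{main}
Assume (C1) and (C2), and let $\Theta\subset D$ be any compact set with $\theta_0$ in its interior.

(1). Almost surely, $\hat\theta_c\to\theta_0$ and $\hat\tau_c\to\tau(\theta_0)$, and for all large $n$ the estimator $\hat\theta_c$ is the unique root of $\nabla Q_n$ in $\Theta$.

(2). If (C3) also holds, then
\[
\sqrt n(\hat\theta_c-\theta_0)\xrightarrow{d}N(0,\Sigma_{\theta_0}),\qquad
\sqrt n\{\hat\tau_c-\tau(\theta_0)\}\xrightarrow{d}N(0,\Sigma_{\tau_0}),
\]
where $\Sigma_{\theta_0}=\Var\{H(\theta_0)^{-1}\psi(Z^*)\}$ and $\Sigma_{\tau_0}=\Var\{\psi(Y)-\beta^\top\psi(Z^*)\}$.

(3). If either $\operatorname{logit}\Pr(T=1\mid Z)$ or $E\{Y(0)\mid Z\}$ is an affine function of $Z$, then $\tau(\theta_0)=\tau_0$. In the first case, $\theta_0$ is the slope vector of the logistic model.
\end{theorem}

The logistic case is Theorem 5 of \citet{WY24}, and parts (1) and (3) give their Theorem 6. We obtain slightly more: consistency is almost sure, and asymptotic normality around $\tau_0$ holds under either model.

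The vector $\beta$ is the regression slope of $Y$ on $Z$ in the tilted control population. Thus $\Sigma_{\tau_0}$ has the residual form familiar from calibration estimators \citep{DS92}. When $\epsilon=0$ and the logistic model holds, it reduces to the EB variance of \citet{ZP17}. An estimated error distribution is treated in the remark that ends Section S.2.

\subsection{Unrestricted minimization}

Corrected scores are known to misbehave at extreme parameter values \citep{H14}. For CEB, the support of the error decides whether $\Theta$ can be dropped. We set $Q_n=-\infty$ wherever $M=\infty$.

\begin{theorem}\label{global}
(1). If $\epsilon$ has unbounded support, then $\inf_{\R^p}Q_n=-\infty$ for every sample.

(2). If $\epsilon$ is bounded and (C1) and (C2) hold, then almost surely, for all large $n$, the estimator $\hat\theta_c$ of Theorem \ref{main} is the unique minimizer of $Q_n$ over $\R^p$.
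\end{theorem}

Hence Theorem \ref{main} applies to the original definition when the errors are bounded. In every other case, including normal errors, that definition has to be read as a restricted or local minimization.

\section{Conclusion}

The large-sample theory of CEB follows from the smooth convergence \eqref{key} and a central limit theorem at the single point $\theta_0$. The same convergence explains the bias of naive EB and the balance achieved after correction. We have not treated the other corrections of \citet{WY24}, such as those based on replicated measurements or on the covariate balancing propensity score.

\section*{Supplementary Material}

We use the following \emph{convexity theorem} \citep[Theorem 10.8]{R70}. Let $f_n$ and $f$ be finite convex functions on an open convex subset of a Euclidean space. If $f_n\to f$ on a dense subset, then $f_n\to f$ uniformly on compact subsets.

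\subsection*{S.1\quad Proof of Lemma \ref{lem}}

Call a real function $g$ of $(Z,Y,\epsilon)$ \emph{admissible} if $E_0(|g|e^{\theta^\top Z^*})$ is finite on the given open set. For such $g$, put
\[
S_n^g(\theta)=\frac1{n_0}\ctl g_ie^{\theta^\top Z_i^*},\qquad S^g(\theta)=E_0(ge^{\theta^\top Z^*}).
\]
By the strong law, almost surely $S_n^g\to S^g$ at all rational points. If $g\ge0$, these functions are convex, so the convergence is uniform on compact subsets. Writing $g=g_+-g_-$ extends this to every admissible $g$.

Differentiating $S_n^g$ in $\theta_j$ replaces $g$ by $gZ_j^*$. This function is again admissible, because the set is open and
\begin{equation}\label{elem}
|x|\le(e^{ax}+e^{-ax})/a\qquad\text{for every }a>0 .
\end{equation}
By induction, every derivative of $S_n^g$ converges uniformly on compact subsets, so $S_n^g\to S^g$ smoothly. By independence of the error, $h$ is admissible and $S^h(\theta)=M(\theta)E_0(he^{\theta^\top Z})$. Dividing by the smooth positive function $M$ gives \eqref{basic}.

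Under (C2) we may take $h=1$, $h=Y$ and, by \eqref{elem}, $h=Z_j$. The limit for $h=1$ is positive, so we may take its logarithm and divide by it. Since $\Zt\to\mu$, $\bar Z^{trt}\to\mu$ and $\bar Y^{trt}\to E_1Y$ almost surely, \eqref{key} follows. \qed

\subsection*{S.2\quad Proof of Theorem \ref{main}}

(1). Work on the event where \eqref{key} holds. The convex hull $K$ of $\Theta$ is a compact subset of $D$. On $K$, the Hessian $\nabla^2Q_n$ converges uniformly to the continuous positive definite matrix $H$. So there is $c>0$ such that $\nabla^2Q_n\succeq2cI$ on $K$ for all large $n$. With $d=\hat\theta_c-\theta_0$, Taylor's formula gives
\[
0\ge Q_n(\hat\theta_c)-Q_n(\theta_0)\ge d^\top\nabla Q_n(\theta_0)+c\|d\|^2 .
\]
Therefore $c\|d\|\le\|\nabla Q_n(\theta_0)\|\to\|B(\theta_0)-\mu\|=0$. Thus $\hat\theta_c\to\theta_0$, and $\hat\tau_c\to\tau(\theta_0)$ by \eqref{key}. For large $n$ the minimizer is interior to $\Theta$, so it is a root of $\nabla Q_n$. Strict convexity on $K$ excludes a second root.

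\medskip
(2). Integrate the derivatives of $\nabla Q_n$ and $\tau_n$ along the segment from $\theta_0$ to $\hat\theta_c$. By \eqref{key} and part (1), almost surely for large $n$,
\begin{equation}\label{taylor}
\{H(\theta_0)+o(1)\}\,d=-\nabla Q_n(\theta_0),\qquad
\hat\tau_c=\tau_n(\theta_0)-\{\nabla A(\theta_0)+o(1)\}^\top d .
\end{equation}
It remains to study the fixed point $\theta_0$. For $V=Z^*$ or $V=Y$, let $\Delta_n(V)=\bar V^{trt}-\ctl w_i(\theta_0)V_i$. Its almost sure limit is $\Delta(V)=E_1V-E_0(rV)$, and
\[
\Delta_n(V)-\Delta(V)=\frac{n^{-1}\sum_iT_i(V_i-E_1V)}{n^{-1}\sum_iT_i}
-\frac{n^{-1}\sum_i(1-T_i)r_i\{V_i-E_0(rV)\}}{n^{-1}\sum_i(1-T_i)r_i}.
\]
The summands in the numerators have mean zero and, by (C3), finite variance. The denominators tend to $\rho$ and $1-\rho$. So the right side equals $\bar\psi(V)+o_p(n^{-1/2})$, where $\bar\psi(V)$ is the average of $\psi(V)$ over all $n$ subjects.

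Now $\tau_n(\theta_0)=\Delta_n(Y)$, and \eqref{grad} gives $-\nabla Q_n(\theta_0)=\Delta_n(Z^*)+\nabla\log M(\theta_0)$. Subtracting from each identity its limit, we get
\[
\tau_n(\theta_0)-\tau(\theta_0)=\bar\psi(Y)+o_p(n^{-1/2}),\qquad
-\nabla Q_n(\theta_0)=\bar\psi(Z^*)+o_p(n^{-1/2}).
\]
Substitution in \eqref{taylor} yields
\[
d=H(\theta_0)^{-1}\bar\psi(Z^*)+o_p(n^{-1/2}),\qquad
\hat\tau_c-\tau(\theta_0)=\bar\psi(Y)-\beta^\top\bar\psi(Z^*)+o_p(n^{-1/2}),
\]
and the central limit theorem applies.

\medskip
(3). This step is the population form of the double robustness found by \citet{ZP17}. Let $m(Z)=E\{Y(0)\mid Z\}$. By ignorability,
\[
\tau(\theta_0)-\tau_0=E_1m(Z)-E^{\theta_0}m(Z).
\]
If $m$ is affine, this is zero because $E^{\theta_0}Z=E_1Z$. Suppose instead that $\operatorname{logit}\Pr(T=1\mid Z)=\alpha+\gamma^\top Z$. By Bayes' rule, the treated law of $Z$ has density proportional to $e^{\gamma^\top Z}$ with respect to the control law, so $E_1$ and $E^\gamma$ agree on functions of $Z$. Applied to $Z$, this gives $B(\gamma)=\mu$ and hence $\gamma=\theta_0$. Applied to $m(Z)$, it gives $\tau(\theta_0)=\tau_0$. \qed

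\medskip
\noindent\emph{Remark.} Suppose that $M$ is replaced by an estimate $\hat M$, and that $\log\hat M$ and its first two derivatives converge to those of $\log M$ uniformly on $K$ in probability. This holds for normal errors with a consistent variance estimate. The proof of part (1) and of \eqref{taylor} then applies with convergence in probability. The only other change is that $-\nabla Q_n(\theta_0)$ gains the term $\nabla\log\hat M(\theta_0)-\nabla\log M(\theta_0)$. Suppose this term is $n^{-1}\sum_i\chi_i+o_p(n^{-1/2})$, for a mean-zero square-integrable function $\chi$ of a subject's data. Then part (2) holds with $\psi(Z^*)+\chi$ in place of $\psi(Z^*)$.

\subsection*{S.3\quad Proofs of Theorems \ref{naive} and \ref{balance}}

By \eqref{grad}, the naive estimator satisfies $\nabla Q_n(\hat\theta^*)=-\nabla\log M(\hat\theta^*)$. Passing to the limit with \eqref{key} gives $\mu-B(\theta^*)=\nabla\log M(\theta^*)$. The left side is the limit of $\delta_n(\hat\theta^*)$, and it equals $B(\theta_0)-B(\theta^*)=\bar H(\theta_0-\theta^*)$. Also $\tau_n(\hat\theta^*)\xrightarrow{p}\tau(\theta^*)$, and the mean value theorem for $A$ completes the proof of Theorem \ref{naive}.

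For Theorem \ref{balance}, \eqref{key} gives $\delta_n(\hat\theta)\xrightarrow{p}\mu-B(\theta_0)=0$. In the coordinates of $U$, we have $Z^*=Z$ and the partial derivatives of $M$ vanish. By \eqref{grad}, these coordinates of $\delta_n$ and $-\nabla Q_n$ coincide. \qed

\subsection*{S.4\quad Proof of Theorem \ref{global}}

(1). Choose a signed coordinate vector $v$ such that $v^\top\epsilon$ is unbounded above. Let $b=\max_{i:T_i=0}v^\top(Z_i^*-\Zt)$ and $q=\Pr(v^\top\epsilon>b+1)>0$, with the sample held fixed. For $t>0$ we have $M(tv)\ge qe^{t(b+1)}$. Hence $Q_n(tv)\le-t-\log q\to-\infty$.

\medskip
(2). It suffices to show that almost surely, for large $n$, we have $Q_n>Q_n(\theta_0)$ outside the interior of $\Theta$.

We first treat large $\theta$. Let $s(v)$ be the maximum of $v^\top x$ over $x$ in the support of $\epsilon$. It is continuous, and $M(tv)\le e^{ts(v)}$ for $t>0$. Since $e^x\ge x_+$,
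\[
e^{Q_n(tv)}\ge t\,\phi_n(v),\qquad
\phi_n(v)=\frac1{n_0}\ctl\big\{v^\top(Z_i^*-\Zt)-s(v)\big\}_+ .
\]
Apply the strong law and the convexity theorem to $(v,a)\mapsto n_0^{-1}\ctl(v^\top Z_i^*-a)_+$. It follows that almost surely $\phi_n$ converges, uniformly on the unit sphere, to the continuous function
\[
\phi(v)=E_0\big\{v^\top(Z-\mu)+v^\top\epsilon-s(v)\big\}_+ .
\]
Among the treated, $v^\top(Z-\mu)$ has mean zero and is nondegenerate. It therefore exceeds some $a>0$ with positive probability, and by positivity it does so among the controls too. Independently, $v^\top\epsilon>s(v)-a$ with positive probability. So $\phi$ has a positive minimum $2\kappa$ on the sphere, and for large $n$ we have $e^{Q_n(\theta)}\ge\kappa\|\theta\|$ for all $\theta$. Since $Q_n(\theta_0)\to Q(\theta_0)$, there is a fixed $R$ such that eventually $Q_n>Q_n(\theta_0)$ on $\{\|\theta\|>R\}$.

There remains the compact set $F=\{\|\theta\|\le R\}\setminus\operatorname{int}\Theta$. Let $h_k=1\{\|Z\|\le k\}$. The continuous functions $G_k(\theta)=E_0\{h_ke^{\theta^\top(Z-\mu)}\}$ increase to $e^{Q(\theta)}$. By \eqref{jensen}, the increasing open sets $\{G_k>e^{Q(\theta_0)}\}$ cover $F$, so one of them contains $F$. For that $k$, Lemma \ref{lem} applies to $h_k$ on all of $\R^p$ and gives
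\[
e^{Q_n(\theta)}\ge e^{-\theta^\top\Zt}\,S_n^{h_k}(\theta)/M(\theta)\longrightarrow G_k(\theta)
\]
uniformly on $F$. Hence eventually $Q_n>Q_n(\theta_0)$ on $F$ as well. \qed

\medskip
\noindent\emph{Remark.} The argument for $\phi>0$, with $\epsilon=0$, shows under (C1) that $e^{Q(\theta)}\ge E_0\{\theta^\top(Z-\mu)\}_+\ge\kappa'\|\theta\|$ for some $\kappa'>0$. If $Q$ is finite on $\R^p$, it therefore attains its minimum, and so $\theta_0$ exists.

\begin{thebibliography}{99}
\small

\bibitem[Andersen and Gill(1982)]{AG82}
Andersen, P.~K. and R.~D. Gill (1982): ``Cox's regression model for counting processes: A large sample study,'' \emph{The Annals of Statistics}, 10, 1100--1120.

\bibitem[Deville and S\"arndal(1992)]{DS92}
Deville, J.-C. and C.-E. S\"arndal (1992): ``Calibration estimators in survey sampling,'' \emph{Journal of the American Statistical Association}, 87, 376--382.

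\bibitem[Hainmueller(2012)]{H12}
Hainmueller, J. (2012): ``Entropy balancing for causal effects: A multivariate reweighting method to produce balanced samples in observational studies,'' \emph{Political Analysis}, 20, 25--46.

\bibitem[Hjort and Pollard(1993)]{HP93}
Hjort, N.~L. and D. Pollard (1993): ``Asymptotics for minimisers of convex processes,'' technical report, arXiv:1107.3806.

\bibitem[Huang(2014)]{H14}
Huang, Y. (2014): ``Corrected score with sizable covariate measurement error: Pathology and remedy,'' \emph{Statistica Sinica}, 24, 357--374.

\bibitem[Huang and Wang(2001)]{HW01}
Huang, Y. and C.~Y. Wang (2001): ``Consistent functional methods for logistic regression with errors in covariates,'' \emph{Journal of the American Statistical Association}, 96, 1469--1482.

\bibitem[Imai and Ratkovic(2014)]{IR14}
Imai, K. and M. Ratkovic (2014): ``Covariate balancing propensity score,'' \emph{Journal of the Royal Statistical Society: Series B}, 76, 243--263.

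\bibitem[Kong and Gu(1999)]{KG99}
Kong, F.~H. and M. Gu (1999): ``Consistent estimation in Cox proportional hazards model with covariate measurement errors,'' \emph{Statistica Sinica}, 9, 953--969.

\bibitem[McCaffrey et~al.(2013)]{MLS13}
McCaffrey, D.~F., J.~R. Lockwood, and C.~M. Setodji (2013): ``Inverse probability weighting with error-prone covariates,'' \emph{Biometrika}, 100, 671--680.

\bibitem[Nakamura(1990)]{N90}
Nakamura, T. (1990): ``Corrected score function for errors-in-variables models: Methodology and application to generalized linear models,'' \emph{Biometrika}, 77, 127--137.

\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R.~T. (1970): \emph{Convex Analysis}, Princeton University Press.

\bibitem[Stefanski(1989)]{S89}
Stefanski, L.~A. (1989): ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Communications in Statistics -- Theory and Methods}, 18, 4335--4358.

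\bibitem[Wen and Yan(2024)]{WY24}
Wen, X. and Y. Yan (2024): ``Covariate balancing with measurement error,'' arXiv:2406.09163.

\bibitem[Zhao and Percival(2017)]{ZP17}
Zhao, Q. and D. Percival (2017): ``Entropy balancing is doubly robust,'' \emph{Journal of Causal Inference}, 5, 20160010.

\end{thebibliography}
\end{document}
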